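# When Does Pseudo Belief Propagation Find the Most Likely Partition?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onsjö and Watanabe derived an algorithm for the Most Likely Partition problem by a chain of simplifications. They round the posterior marginals, estimate them by belief propagation, linearize the messages, and drop the rule that keeps a message from returning to its sender. We ask when these simplifications start to change the answer, even at one vertex. For dense planted graphs, let κ be the signal-to-noise ratio, scaled so that the exact recovery threshold is κ = 1, and let 0 < κ < 1. We prove that the algorithm, started from a small seed, outputs the most likely partition if κ > 2/3 and misses it if κ < 2/3. Rounding the exact marginals has the same threshold. Without linearization, the algorithm agrees with the rounded exact marginals at every vertex if κ > 2/5, and does not if κ < 2/5. In each case we find the number of disagreements, with its leading constant and its Poisson limit at the threshold.

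## 1 Introduction

We compare several natural ways of partitioning a random graph, in a range where none of them recovers the planted solution. They all make asymptotically the same number of errors. We determine when they make exactly the *same* errors.

We begin with the problem studied in [OW05]. Let $G=(V,E)$ be a graph on $V=\{1,\dots,N\}$. A *partition* is a map $\sigma:V\to\{\pm1\}$, identified with $-\sigma$. We write $\mathrm{dist}(\sigma,\sigma')$ for the least number of vertices that must be moved to turn one partition into the other. A partition generates a graph by joining pairs independently, with probability $p$ inside a class and $r$ across the classes. The *likelihood* $L(\sigma)$ is the probability that this yields $G$.

> **Most Likely Partition Problem**
> *Input:* A graph $G$ and numbers $0<r<p<1$.
> *Task:* Find a partition $\sigma_{\rm ML}$ maximizing $L$.
> *Remark.* If there are several, our results hold for any choice.

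In the *planted solution model*, $G$ is generated from a fixed partition $\sigma^*$ with $\sigma^*(1)=+1$. Its classes may have any sizes.

Let $P(i)$ be the posterior probability that $\sigma(i)=+1$, given $G$ and $\sigma(1)=+1$, under the uniform prior. The *marginal partition* $\sigma_{\rm MG}$ puts $i$ in the positive class when $P(i)\ge1/2$. It makes the Bayes-optimal decision at each vertex.

The starting point of [OW05] is the hope that $\sigma_{\rm MG}$ is a most likely partition. The marginals are then estimated by belief propagation without its exclusion rule, so that a vertex uses one "pseudo belief" for all its messages. We call the resulting partition $\sigma_{\rm lex}$. Replacing the message function by a piecewise linear one gives their algorithm, whose output we call $\sigma_{\rm lin}$. Section 2 gives the exact definitions.

The theorems of [OW05] concern signals so strong that the planted solution is recovered. Their experiments suggested that the algorithm goes on finding a most likely partition for weaker signals, and that dropping the exclusion rule costs no accuracy. So we ask: *for which parameters are these four partitions equal?*

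Throughout, $N\to\infty$ and $c_0\le r<p\le 1-c_0$ for a constant $c_0>0$. Put $B=\sqrt{pr}+\sqrt{(1-p)(1-r)}$, and assume that

$$B^N=N^{-\kappa+o(1)}\qquad\text{for a constant }0<\kappa<1 .$$

Equivalently, $(p-r)^2\sim 8\kappa\,p(1-p)\ln N/N$. Exact recovery has its threshold at $\kappa=1$ [MNS16a]. Define

$$\Lambda=-2N\ln B,\qquad \rho=\frac{B^N}{\sqrt{2\pi\Lambda}},\qquad U=N\rho=N^{1-\kappa+o(1)},\qquad \delta=\sqrt{\Lambda\rho}=N^{-\kappa/2+o(1)} .$$

We say that $X_N$ is *of Poisson type with mean* $\mu_N$ if both of the following hold. When $\mu_N\to\infty$, we have $X_N/\mu_N\to1$ in probability. When $\mu_N\to\mu\in[0,\infty)$, we have $X_N\to\mathrm{Poisson}(\mu)$ in distribution.

**Theorem 1.** With high probability, each of the four partitions is at distance $(1+o(1))U$ from $\sigma^*$. Each distance below is of Poisson type with mean

$$\sqrt{2\Gamma/\pi}\;U\delta=N^{1-3\kappa/2+o(1)} .$$

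| distance | $\Gamma$ | $\sqrt{2\Gamma/\pi}$ |
|---|---|---|
| $\mathrm{dist}(\sigma_{\rm lin},\sigma_{\rm ML})$ | $4(\sinh 1-1)$ | ≈ 0.668 |
| $\mathrm{dist}(\sigma_{\rm MG},\sigma_{\rm ML})$ | $4-\pi$ | ≈ 0.739 |
| $\mathrm{dist}(\sigma_{\rm lin},\sigma_{\rm MG})$ | $2e-6/e-\pi$ | ≈ 0.236 |

The same holds with $\sigma_{\rm lex}$ in place of $\sigma_{\rm MG}$.

Thus for $2/3<\kappa<1$ all four partitions coincide with high probability, although they misplace polynomially many vertices. For $\kappa<2/3$, even rounding the exact marginals fails to solve the Most Likely Partition problem. In that range, linearization moves the output about 10% closer to $\sigma_{\rm ML}$.

The remaining pair stays together much longer.

**Theorem 2.** The distance $\mathrm{dist}(\sigma_{\rm lex},\sigma_{\rm MG})$ is of Poisson type with mean

$$\frac{\pi}{2}\,U\delta^3=N^{1-5\kappa/2+o(1)} .$$

Hence, with high probability, $\sigma_{\rm lex}=\sigma_{\rm MG}$ if $\kappa>2/5$, and $\sigma_{\rm lex}\ne\sigma_{\rm MG}$ if $\kappa<2/5$.

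Onsjö and Watanabe also asked whether their output is nearly optimal in likelihood. This has a third threshold.

**Theorem 3.** Let $\sigma$ be $\sigma_{\rm lin}$, $\sigma_{\rm lex}$ or $\sigma_{\rm MG}$. With high probability $L(\sigma)>L(\sigma^*)$, and

$$\frac{L(\sigma)}{L(\sigma_{\rm ML})}=\begin{cases}1-o(1)&\text{if }\kappa>1/2,\\ \exp\!\big(-N^{1-2\kappa+o(1)}\big)&\text{if }\kappa<1/2.\end{cases}$$

### 1.1 Related Works

The exact recovery threshold was found by Abbe, Bandeira and Hall [ABH16] and by Mossel, Neeman and Sly [MNS16a]. Below it, Zhang and Zhou [ZZ16] determined the optimal error exponent. Zhou and Li [ZL18] obtained error rates that are sharp up to a constant factor. Closest to our question is [ZZ20], where mean field iteration, Gibbs sampling and an iterative likelihood method are each shown to attain the optimal exponent when $p=o(1)$.

All these results compare an estimator with the planted solution. Through the triangle inequality, such results bound the distance between two estimators only by the order of $U$, and they give no lower bound. We know of no earlier determination of these distances, or of the thresholds 2/3 and 2/5.

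For the Graph Bisection problem, Coja-Oghlan [Coj06] finds an optimum when $N(p-r)\ge C\sqrt{Np\ln(Np)}$ for a large constant $C$. For dense graphs this lies above the recovery threshold. For bounded degrees and strong signals, message passing gives the bisection width [CCKS15] and the optimal number of errors [MNS16b], both up to $o(N)$.

Yamamoto and Watanabe [YW07] observed that pseudo belief propagation acts as a power method followed by a clean-up. Our Claim 4 follows that outline.

The term behind Theorem 2 is the Onsager reaction term of Thouless, Anderson and Palmer [TAP77]. Omitting it is known to be harmful at bounded signal-to-noise ratio [GJM19]. We use the cavity method [Tal11], leave-one-out arguments as in [ZB18, AFWZ20], and the stochastic domination notation of [EKY13].

## 2 The Base Algorithm

Figure 1 states the algorithm. Here $\mathrm{sg}(x)=+1$ for $x\ge0$, and $\mathrm{sg}(x)=-1$ otherwise.

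```
program PseudoBP(G, p, r);
begin
  x_1 ← θ;  x_i ← 0 for all i ≠ 1;
  repeat MAXSTEP times
    for all i in parallel:  x_i ← Σ_{j≠i} msg_ij(x_j);
  output (sg(x_1), ..., sg(x_N));
end-program
```

*Figure 1: Partitioning by pseudo beliefs*

Let $a_{ij}=p/r$ if $ij$ is an edge, and $a_{ij}=(1-p)/(1-r)$ otherwise. Put $\tau_{ij}=(a_{ij}-1)/(a_{ij}+1)$. The outputs $\sigma_{\rm lex}$ and $\sigma_{\rm lin}$ come, respectively, from the two message functions of [OW05]:

$$\mathrm{msg}_{ij}(x)=\ln\frac{a_{ij}e^x+1}{e^x+a_{ij}},\qquad \mathrm{msg}_{ij}(x)=\tau_{ij}\,\mathrm{sg}(x)\min\Big(|x|,\frac{\ln a_{ij}}{\tau_{ij}}\Big).$$

**A Remark on the Implementation.** As in the version analyzed in [OW05, Section 3], vertex 1 receives a small initial value and is not reset to $+\infty$. We take $\theta=N^{-2}$ and any $\mathrm{MAXSTEP}\ge C\ln N/\ln\ln N$, where $C=C(\kappa,c_0)$. A round costs $O(N^2)$ operations on real numbers.

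### 2.1 A Normal Form of the Algorithm

We multiply all labels by the planted ones, so that $\sigma^*$ becomes the all-ones vector $\mathbf 1$. Put $K_{ij}=\frac12\sigma^*(i)\sigma^*(j)\ln a_{ij}$ and $K_{ii}=0$. With $s_i=\sigma(i)\sigma^*(i)$,

$$L(\sigma)\propto e^{H(s)},\qquad H(s)=\tfrac12 s^{\mathsf T}Ks .$$

Let $v=\Lambda/N$ and $\varepsilon=\sqrt v$. Then $\varepsilon\asymp p-r$ and $\delta=\varepsilon\sqrt U$. The letters $c,C$ denote positive constants that may change from line to line.

The $K_{ij}$ with $i<j$ are independent and $O(\varepsilon)$. Each takes two values, both with probability at least $c_0$. The gap $\varepsilon'\asymp\varepsilon$ between the two values is the same for all pairs. Direct calculation gives the first two identities below, and Taylor expansion of these gives the other two:

$$\mathrm E e^{-K_{ij}}=B,\quad \mathrm Ee^{-2K_{ij}}=1,\quad \mathrm EK_{ij}=v+O(\varepsilon^3),\quad \mathrm EK_{ij}^2=v+O(\varepsilon^3).\tag{1}$$

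In the variables $z_i=\sigma^*(i)x_i/2$, a round is the map $T(z)_i=\sum_{j\ne i} f(K_{ij},z_j)$, where

$$f(k,z)=\operatorname{artanh}(\tanh k\tanh z)\quad\text{or}\quad f(k,z)=\tanh(k)\,\mathrm{sg}(z)\min(|z|,k/\tanh k).$$

Let $\varphi=\tanh$ in the first case. In the second let $\varphi=\mathrm{cl}$, where $\mathrm{cl}(z)=\mathrm{sg}(z)\min(|z|,1)$. Put $\omega(z)=\min(1,e^{-2z})$. In both cases $0\le1-\varphi\le2\omega$ and $0\le\varphi'\le\min(1,C\omega)$. For $k=O(\varepsilon)$ we have

$$|f(k,z)-k\varphi(z)|\le C\varepsilon^3\min\big(|\varphi(z)|,\omega(z)\big),\tag{2}$$

$$|f(k,z)-z\tanh k|\le C\varepsilon|z|^3\qquad(|z|\le1).\tag{3}$$

For cl these follow by inspection, and for tanh from the power series of artanh.

## 3 Analysis of `PseudoBP`

We now prove the three theorems. The plan is as follows. Each of the four partitions takes the sign of some field at each vertex. About $U$ vertices have a field of order one. Treating these uncertain vertices in different ways changes the other fields by about $\varepsilon\sqrt U=\delta$, which changes about $U\delta$ signs. For the pair in Theorem 2, the fields that are near zero differ only by order $\delta^3$.

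An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for all fixed $\eta,D>0$ and large $N$,

$$\Pr[\,|X|>N^\eta Y+N^{-D}\,]\le N^{-D},$$

uniformly in the vertex indices. We write $X=o_\prec(Y)$ if $X\prec N^{-c}Y$ for some $c>0$. Note that $\Lambda\prec1$, $\delta=o_\prec(1)$ and $\varepsilon=o_\prec(\delta)$. Unmarked norms are Euclidean or operator norms.

A superscript $(I)$ or $(i)$ marks a quantity computed in $G-I$ or $G-i$, with the same $N,v,U,\delta$. Our w.o.p. estimates hold, with the same proofs, in all graphs $G-I$ with $|I|$ bounded. So at any point we may apply to $G-i$ whatever has been shown so far.

We use the following standard tools.

**Proposition 1.**

(a) (Hoeffding.) If $u$ is determined by $G-i$, then $\sum_jK_{ij}u_j\prec\varepsilon\|u\|+v\|u\|_1$.

(b) ([Fin92]; see also [GLSS15].) If $F_i\ge0$ depends only on row $i$ of $K$, then $\mathrm E\prod_iF_i\le\prod_i(\mathrm EF_i^2)^{1/2}$. Hence, if $0\le F_i\le C$, the sum $S=\sum_iF_i$ obeys the Chernoff bounds with halved exponents. In particular $S-\mathrm ES\prec\sqrt{\mathrm ES}+1$.

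(c) (Hypercontractivity [ODo14, Chapter 10].) Let $Q$ be a polynomial of degree at most 3 in independent two-valued variables whose atoms have mass at least $c_0$. Then $(\mathrm E|Q|^q)^{1/q}\le C_{q,c_0}(\mathrm EQ^2)^{1/2}$ for every $q\ge2$.

Define the *planted field* $g_i=\sum_jK_{ij}$. Note that $g^{(I)}_j=g_j+O(\varepsilon)$.

**Claim 1.**

(a) For an interval $J$, we have $\Pr[g_i\in J]\le C\rho e^{\sup J}(|J|+\varepsilon)$. If $J$ stays in a bounded set and $|J|/\varepsilon\to\infty$, this probability is $(1+o(1))\rho\int_Je^x\,dx$.

(b) $\#\{i:|g_i|\le x\}\prec Ux+1$ for $\varepsilon\le x\le1$.

(c) If $F$ is piecewise continuous and $0\le F\le C\omega$, then $\sum_iF(g_i)$ has mean $(\int F(x)e^xdx+o(1))U$, and it deviates from its mean by $O_\prec(\sqrt U)$.

(d) $\Pr[g_i<\Lambda/2]\le N^{-c}$, and w.o.p. at most $N^{1-c/2}$ vertices have $g_i<\Lambda/2$.

*Proof.* Reweight the law of row $i$ by $e^{-g_i}/B^{N-1}$. By (1), $g_i$ now has mean $o(1)$ and variance $(1+o(1))\Lambda$. By the Berry–Esseen theorem, its distribution function is within $O(\varepsilon/\sqrt\Lambda)$ of the corresponding normal one. Undoing the reweighting gives (a).

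Parts (b) and (c) follow from (a) and Proposition 1(b), since $\sum_{m\in\mathbb Z}e^m\omega(m)<\infty$. For (d), use $\mathrm Eg_i\sim\Lambda$, Hoeffding's inequality and Proposition 1(b). □

In particular $\sum_j\omega(g_j)\prec U$. So for deterministic $\Delta$, Proposition 1(a) gives:

$$\text{if $u$ is determined by $G-i$ and } u_j\prec\Delta\,\omega(g_j),\text{ then }\textstyle\sum_jK_{ij}u_j\prec\Delta\delta .\tag{4}$$

**Claim 2.** W.o.p. $\|K-v\mathbf 1\mathbf 1^{\mathsf T}\|\le C\sqrt\Lambda$, and the same holds for $M=(\tanh K_{ij})$. Moreover, simultaneously for all $k\ge1$ and all diagonal matrices $D,D'$ with entries in $[0,1]$ and traces at most $k$,

$$\|D^{1/2}KD'^{1/2}\|\prec\varepsilon\sqrt k .\tag{5}$$

*Proof.* For fixed unit vectors $x,x'$, Hoeffding's inequality gives $\Pr[|x^{\mathsf T}(K-\mathrm EK)x'|>\lambda\varepsilon]\le2e^{-c\lambda^2}$. The same holds for $M$. Take $\lambda=C\sqrt N$ and a union bound over $1/4$-nets. With (1), this gives the first statement.

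Next take $\lambda=\sqrt m\ln N$, and a union bound also over supports of size $m$. Since $vm\prec\varepsilon\sqrt m$ for $m\le N$, all submatrices of $K$ with at most $m$ rows and columns have norm $O_\prec(\varepsilon\sqrt m)$.

Split the entries of $D$ into levels $(2^{-l-1},2^{-l}]$, with one last level for entries at most $2^{-\lceil\log_2N\rceil}$. Level $l$ has at most $2^{l+1}k$ indices. Do the same for $D'$. There are $O(\ln^2N)$ blocks, and block $(l,l')$ has norm

$$O_\prec\Big(2^{-(l+l')/2}\,\varepsilon\sqrt{2^{\max(l,l')}k}\Big)=O_\prec(\varepsilon\sqrt k).\qquad\square$$

We next study the fixed point of $y\mapsto K\varphi(y)$. Put $\Omega(y)=\sum_j\omega(y_j)$. For a small constant $c_1>0$, the following holds w.o.p. If $u\in[0,2]^V$, $\|u\|_1\le N/8$ and $\|y-K(\mathbf 1-u)\|_\infty\le1$, then

$$\Omega(y)\le C\|u\|_1/\Lambda+N^{1-2c_1}.\tag{6}$$

Indeed, $K(\mathbf 1-u)=g-v\|u\|_1\mathbf 1-(K-v\mathbf 1\mathbf 1^{\mathsf T})u$. By Claim 2, the last vector exceeds $\Lambda/8$ in at most $C\|u\|_1/\Lambda$ coordinates. Outside these and the vertices in Claim 1(d), we have $y_i\ge\Lambda/4-1$. This proves (6).

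Call $y$ *tame* if $\Omega(y)\le N^{1-c_1}$. For tame $y,y'$, write $\varphi(y)-\varphi(y')=D(y-y')$. The diagonal *slope matrix* $D$ has entries in $[0,1]$, and $\operatorname{tr}D\le C(\Omega(y)+\Omega(y'))$. By (5), w.o.p. any two such matrices satisfy $\|D^{1/2}KD'^{1/2}\|\le N^{-c_1/3}$. Consequently

$$e=KDe+R\quad\Longrightarrow\quad\|D^{1/2}e\|\le2\|D^{1/2}R\|.\tag{7}$$

By (6), the map $u\mapsto\mathbf 1-\varphi(K(\mathbf 1-u))$ preserves the set $\{u\in[0,2]^V:\|u\|_1\le2N^{1-c_1}\}$. Brouwer's theorem and (6) give a tame solution of $y=K\varphi(y)$, and (7) shows that it is unique. We denote it by $y=y^\varphi$. On the exceptional event we set $y=g$.

For a function $F$, define

$$\xi_i[F]=\sum_{j\ne i}K_{ij}F(g^{(i)}_j).$$

Also let $b=v\sum_j\mathrm E\operatorname{sech}^2g_j$. By Claim 1(c), $b=(\pi+o(1))\delta^2$.

**Claim 3.**

(a) $\|y-g\|_\infty\prec\delta$, and $y_i=\xi_i[\varphi]+O_\prec(\delta^2)$.

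(b) If $|I|$ is bounded and $i\in I$, then

$$y_i-\sum_{j\notin I}K_{ij}\varphi(y_j^{(I)})\prec(\delta^2+\varepsilon)\max_{l\in I}|y_l| .$$

(c) For $\varphi=\tanh$, put $\mathrm{echo}_i=y_i-\sum_jK_{ij}\tanh y^{(i)}_j$. Then $\mathrm{echo}_i\prec\delta^2|y_i|$, and $\mathrm{echo}_i=b\tanh g_i+o_\prec(\delta^2)$.

*Proof.* On $V\setminus I$ let $e=y-y^{(I)}$, with slope matrix $D$. Then $e=K^{(I)}De+R$, where $R_j=\sum_{l\in I}K_{jl}\varphi(y_l)$. Put $\tau=\max_{l\in I}|\varphi(y_l)|$. By (7) and Cauchy–Schwarz,

$$\|D^{1/2}e\|\le C\varepsilon\tau\sqrt{\operatorname{tr}D},\qquad\Big|\sum_{j\notin I}K_{ij}D_{jj}e_j\Big|\le C\varepsilon^2\tau\operatorname{tr}D .\tag{8}$$

The left side of (b) equals the sum in (8) plus $\sum_{l\in I}K_{il}\varphi(y_l)$.

First take $I=\{i\}$ and use only tameness. Then (8), and Proposition 1(a) with $u=\mathbf 1-\varphi(y^{(i)})$, give $y_i-g_i=o_\prec(1)$. Hence $\Omega(y)\prec U$. The same holds for $y^{(I)}$, so $\operatorname{tr}D\prec U$. Now (8) gives (b), the first bound in (c), and

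$$y_i=\sum_jK_{ij}\varphi(y^{(i)}_j)+O_\prec(\delta^2).$$

Apply (4) first to $\mathbf 1-\varphi(y^{(i)})$, and then to $\varphi(y^{(i)})-\varphi(g^{(i)})$. This gives the two parts of (a).

For the rest of (c), let $K_i$ be column $i$ of $K$. Substituting the equation for $e$,

$$\mathrm{echo}_i=\tanh(y_i)\sum_jK_{ij}^2D_{jj}+K_i^{\mathsf T}DK^{(i)}De .$$

The last term is $O_\prec(\delta^3)$ by (5) and (8). By (a), $D_{jj}=(1+O_\prec(\delta))\operatorname{sech}^2g_j^{(i)}$. Hoeffding's inequality, (1) and Claim 1(c) give

$$\sum_jK_{ij}^2\operatorname{sech}^2g^{(i)}_j=b+O_\prec(v\sqrt U+\varepsilon\delta^2)=b+o_\prec(\delta^2).$$

Finally, $\tanh y_i=\tanh g_i+O_\prec(\delta)$. □

The next claim shows that the algorithm gets close to this fixed point. Let $z^t$ be its state after $t$ rounds.

**Claim 4.** On an event of probability $1-o(1)$, we have $\|z^t-y^\varphi\|_\infty=o_\prec(\delta^3)$ simultaneously for all $t\ge C\ln N/\ln\ln N$.

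*Proof.* *The seed.* Let $(\lambda,q)$ be the top eigenpair of $M$. Let $(\lambda',q')$ be that of $M^{(1)}$, with $q'_1=0$. By Claim 2, both eigenvalues are $(1+o(1))\Lambda$, and all others are $O(\sqrt\Lambda)$. Both unit vectors can be taken within $o(1)$ of $\mathbf 1/\sqrt N$.

Since $q'$ is independent of row 1, Chebyshev's inequality gives $w:=(Mq')_1=(1+o(1))\Lambda/\sqrt N$ with high probability. Let $\mathbf e_1$ be the first coordinate vector. Then $Mq'=\lambda'q'+w\mathbf e_1$, so $(\lambda-\lambda')\langle q,q'\rangle=wq_1$. Compressing $M$ to the span of $q'$ and $\mathbf e_1$ gives $\lambda(\lambda-\lambda')\ge w^2$. Hence $q_1\ge(1-o(1))/\sqrt N$.

*Linear growth.* Let $\alpha_t=\langle z^t,q\rangle$ and $\beta_t=\|z^t-\alpha_tq\|$. Then $\alpha_0\ge N^{-3}$ and $\beta_0\le2\sqrt N\alpha_0$. By (3), $\|T(z)-Mz\|\le C\sqrt\Lambda\|z\|^3$ for $\|z\|\le1$. So, as long as $\|z^t\|\le1/N$ and $\beta_t>\alpha_t/400$, induction gives

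$$\alpha_{t+1}\ge\Lambda\alpha_t/2,\qquad\beta_{t+1}\le C\sqrt\Lambda\,\beta_t .$$

During this phase $(\sqrt\Lambda/2C)^t\le800\sqrt N$. Therefore $\|z^t\|\le401\,\theta(C\sqrt\Lambda)^t\le N^{-3/2+o(1)}$. So the phase ends with $\beta_t\le\alpha_t/400$, after $O(\ln N/\ln\ln N)$ rounds.

*Saturation.* Now $z=z^t$ satisfies $\|z-a\mathbf 1\|\le a\sqrt N/100$ for some $a\ge N^{-4}$. Since $\varphi$ is odd, nondecreasing, and concave on $[0,\infty)$, we have $|\varphi(x)-\varphi(a)|\le2\varphi(a)|x-a|/a$ for all $x$. Hence

$$\|\varphi(z)-\varphi(a)\mathbf 1\|\le\varphi(a)\sqrt N/50 .$$

Put $a'=v\sum_j\varphi(z_j)\ge0.98\Lambda\varphi(a)$. By (2) and Claim 2, $\|T(z)-a'\mathbf 1\|\le C\varphi(a)\sqrt{\Lambda N}\le a'\sqrt N/100$. So the condition persists with $a'$ in place of $a$.

After $O(\ln N/\ln\ln N)$ rounds we have $a\ge\Lambda/2$, and so $\|\mathbf 1-\varphi(z)\|_1\le N/8$. By (2) and (6), after $O(\ln N/\ln\ln N)$ more rounds all iterates are tame.

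*Contraction.* Let $e^t=z^t-y$, with slope matrix $D_t$. Suppose that $k\ge1$ bounds $\Omega(y)$ and all later $\Omega(z^t)$. By (2), $e^{t+1}=KD_te^t+R_t$ with $\|R_t\|_\infty\le C\varepsilon^3k$. For $n_t=\|D_t^{1/2}e^t\|$ this gives

$$n_{t+1}\le N^{-c_1/3}n_t+C\varepsilon^3k^{3/2},\qquad\|e^{t+1}\|_\infty\le C\varepsilon\sqrt k\,n_t+C\varepsilon^3k .$$

Initially $n_t\le N^{O(1)}$. So after $O(1)$ rounds, and from then on, $\|e^t\|_\infty\le C(\varepsilon^4k^2+\varepsilon^3k)$.

With $k=N^{1-c_1}$ this bound is $o(1)$, so $\Omega(z^t)\le2\Omega(y)\prec U$. Repeating the argument with $k\prec U$ gives $\|e^t\|_\infty\prec\delta^4+\varepsilon\delta^2=o_\prec(\delta^3)$. □

We turn to the exact marginals. Let $\mu(s)\propto e^{H(s)}$ be the posterior distribution, and let $Z=\{i:s_i=-1\}$.

**Claim 5.** Fix a small $\eta>0$ and let $k_0=\lceil N^\eta U\rceil$. W.o.p., the sum of $e^{H(s)-H(\mathbf 1)}$ over all $s$ with $k_0\le|Z|\le N/2$ is at most $e^{-k_0}$.

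*Proof.* By (1), the mean of $e^{(H(s)-H(\mathbf 1))/2}$ is $B^{|Z|(N-|Z|)}$. The sum of these means over $|Z|=k$ is at most $(eNB^{N-k}/k)^k$. The base is log-convex in $k$, and it is $o(1)$ at both $k=k_0$ and $k=N/2$. So the total mean is at most $e^{-2k_0}$. Apply Markov's inequality and $\sum x^2\le(\sum x)^2$. □

Let $\langle\cdot\rangle$ be the average under $\mu$ conditioned on $|Z|\le N/4$, and put $m_j=\langle s_j\rangle$. Let $\langle\cdot\rangle_i$ be the same average for $G-i$. Define

$$\ell=\sum_jK_{ij}s_j,\qquad h_i=\tfrac12\ln\big(\langle e^\ell\rangle_i/\langle e^{-\ell}\rangle_i\big).$$

Suppose we condition $\mu$ on $|Z\setminus\{i\}|\le N/4$ instead. Then $s_i$ has mean exactly $\tanh h_i$. Given $s_i=\pm1$, the other labels follow $\langle\cdot\rangle_i$ reweighted by $e^{\pm\ell}$. By Claim 5, w.o.p. the two conditionings differ by at most $e^{-N^c}$ in total variation. We omit errors of this size.

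**Claim 6.** We have $\|h-g\|_\infty\prec\delta$, and

$$h_i=\sum_jK_{ij}\tanh h^{(i)}_j+o_\prec(\delta^3).\tag{9}$$

With high probability, $\sigma^*(i)(2P(i)-1)=\tanh h_i+O(\delta^4)$ for all $i$.

*Proof.* In $G-i$ put $\tilde s=s-m^{(i)}$ and $X=\sum_jK_{ij}\tilde s_j$. By Claim 5, $\|\mathbf 1-m^{(i)}\|_1\prec U$. Also, for each small $\eta>0$, we have $\|\tilde s\|_1\le CN^\eta U$ outside a set of $\langle\cdot\rangle_i$-mass $e^{-N^c}$.

Fix $G-i$ and $s$. As a function of row $i$, the variable $X$ is sub-Gaussian, with mean and variance proxy $O(v\|\tilde s\|_1)$. This is $O(N^\eta\delta^2)$ for typical $s$. It is $O(\Lambda)$ for every $s$, so the exceptional set contributes negligibly to any fixed exponential moment. Taking high moments over row $i$, and using the inequalities of Jensen and Markov, we get for each fixed $k$

$$\langle|X|^ke^{2|X|}\rangle_i\prec\delta^k .\tag{10}$$

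Since $\langle X\rangle_i=0$, expanding $e^{\pm X}$ gives

$$h_i=\sum_jK_{ij}m^{(i)}_j+\tfrac16\langle X^3\rangle_i+O_\prec(\delta^4).$$

Proposition 1(a) now gives $h_i-g_i\prec\delta$. For (9) it remains to show that $\langle X^3\rangle_i=o_\prec(\delta^3)$.

We first bound the covariances under $\langle\cdot\rangle$. For $j\ne i$,

$$\operatorname{Cov}(s_i,s_j)=\tfrac12\operatorname{sech}^2(h_i)\left(\frac{\langle\tilde s_j(e^X-1)\rangle_i}{\langle e^X\rangle_i}-\frac{\langle\tilde s_j(e^{-X}-1)\rangle_i}{\langle e^{-X}\rangle_i}\right).$$

Both denominators are at least 1. By (10) and Cauchy–Schwarz, $\sum_{j\ne i}|\operatorname{Cov}(s_i,s_j)|\prec U\delta\operatorname{sech}^2h_i$. Also $\sum_i\operatorname{sech}^2h_i\prec U$. Therefore

$$\sum_{i,j}\operatorname{Cov}(s_i,s_j)^2\prec U+U^2\delta=o_\prec(U^2).$$

Apply this in $G-i$. There the left side equals $\langle(\tilde s\cdot\tilde s')^2\rangle_i$, for two independent samples $s,s'$. Hence $\langle|\tilde s\cdot\tilde s'|\rangle_i=o_\prec(U)$.

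Let $\mathrm E_i$ average over row $i$, and let $X'$ be $X$ evaluated at $s'$. Then $\mathrm E_i\langle X^3\rangle_i^2=\langle\mathrm E_iX^3X'^3\rangle_i$. Expand the inner moment as a sum of products of joint cumulants, over all partitions of its six factors. For typical $s,s'$:

- a singleton contributes $O_\prec(\delta^2)=o_\prec(\delta)$;
- a block of size $k\ge3$ contributes $O_\prec(\varepsilon^kU)=o_\prec(\delta^k)$;
- every pair contributes $O_\prec(\delta^2)$;
- a pair $\{X,X'\}$ contributes $v\,\tilde s\cdot\tilde s'+O_\prec(\varepsilon\delta^2)$.

Since 3 is odd, any partition into pairs contains a pair $\{X,X'\}$. Hence $\mathrm E_i\langle X^3\rangle_i^2=o_\prec(\delta^6)$. Now $\langle X^3\rangle_i$ is a cubic polynomial in row $i$, so Proposition 1(c) and Markov's inequality give $\langle X^3\rangle_i=o_\prec(\delta^3)$.

Finally, by the symmetry $s\mapsto-s$ and Claim 5,

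$$\sigma^*(i)(2P(i)-1)=\langle s_is_1\rangle=m_i+O(1-m_1).$$

With high probability $g_1\ge\Lambda/2$, and then $1-m_1=O(e^{-\Lambda})=O(\delta^4)$. □

By Claim 3(c) and (9), the pseudo beliefs and the exact marginals obey the same recursion, except for the echo. A vertex's own echo is proportional to its field, so it cannot change that vertex's sign. The next claim shows that the sign is affected by the echoes at *other* vertices.

**Claim 7.** Let $y=y^{\tanh}$ and $\psi_0=-\tanh\cdot\operatorname{sech}^2$. Then $h_i-y_i\prec\delta^2$, and

$$h_i=(1+O_\prec(\delta^2))\,y_i+b\,\xi_i[\psi_0]+o_\prec(\delta^3).$$

*Proof.* Put $d=h-y$. Subtracting the two recursions gives

$$d_i=\sum_jK_{ij}u_j-\mathrm{echo}_i+o_\prec(\delta^3),\tag{11}$$

where

$$u_j=\tanh h_j^{(i)}-\tanh y_j^{(i)}=(1+O_\prec(\delta))\operatorname{sech}^2(g_j^{(i)})\,d_j^{(i)} .$$

The vector $u$ is determined by $G-i$. We apply (4) to (11) three times.

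1. From $d^{(i)}_j\prec\delta$ we get $d_i\prec\delta^2$.
2. From $d^{(i)}_j\prec\delta^2$ we get $d_i=-b\tanh g_i+o_\prec(\delta^2)$.
3. Using this in $G-i$ gives $u_j=b\,\psi_0(g^{(i)}_j)+o_\prec(\delta^2\omega(g_j))$. So the sum in (11) is $b\,\xi_i[\psi_0]+o_\prec(\delta^3)$.

The bound $\mathrm{echo}_i\prec\delta^2|y_i|$ finishes the proof. □

Next we locate the most likely partition. Put $s^0=\mathrm{sg}(g)$, $\hat g=Ks^0$ and $k_*=U\delta+1$. The signs of $g_j$ and $g_j^{(i)}$ can differ only if $|g_j|\le C\varepsilon$. So Claim 1(b) and (4) give

$$\hat g_i=\xi_i[\mathrm{sg}]+O_\prec(\delta^2+\varepsilon),\qquad\|\hat g-g\|_\infty\prec\delta .\tag{12}$$

If $s$ differs from $s^0$ in $k$ places, then by (5), simultaneously for all $s$,

$$H(s)-H(s^0)=(s-s^0)\cdot\hat g+O_\prec(\varepsilon k^{3/2}).\tag{13}$$

**Claim 8.** Let $s^{\rm ML}$ be any maximizer of $H$ with $|Z|\le N/2$. It differs from $s^0$ in $O_\prec(k_*)$ places. For some $c>0$, all but $o_\prec(k_*)$ of the vertices with $|\hat g_i|>N^{-c}\delta$ satisfy $s^{\rm ML}_i=\mathrm{sg}(\hat g_i)$.

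*Proof.* Let $S$ be the set where $s^{\rm ML}$ and $s^0$ differ. Claims 1(c) and 5 give $|S|\prec U$. Since $H(s^{\rm ML})\ge H(s^0)$, equations (12) and (13) give

$$\sum_{i\in S}|g_i|\prec\delta|S|+\varepsilon|S|^{3/2}\prec\delta|S| .$$

So at least half the vertices of $S$ have $g_i\prec\delta$. Claim 1(b) yields $|S|\prec k_*$.

Optimality under single moves gives $s_i^{\rm ML}(Ks^{\rm ML})_i\ge0$. Thus every exceptional vertex has $|(K(s^{\rm ML}-s^0))_i|>N^{-c}\delta$. For any $t\le\lceil k_*\rceil$ such vertices, (5) gives $tN^{-2c}\delta^2\prec\varepsilon^2k_*^2$. That is,

$$t\prec N^{2c}k_*(\delta+1/U).$$

This is $o_\prec(k_*)$ for small $c$. Being smaller than $\lceil k_*\rceil$, it bounds the total number of exceptional vertices. □

It remains to count sign changes. Put $\Phi(a,x)=|a+x/2|-|x|/2$. Then $|\Phi(a,x)|=\min(|a|,|a+x|)$, and $\Phi(a,x)<0$ exactly when $a$ and $a+x$ have opposite signs.

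We need four functions $\psi$. Their integrals $\Gamma=\int\psi^2e^xdx=2\int_0^\infty\psi^2\cosh x\,dx$ are elementary:

| $\psi$ | $\mathrm{sg}-\mathrm{cl}$ | $\mathrm{sg}-\tanh$ | $\tanh-\mathrm{cl}$ | $\psi_0$ |
|---|---|---|---|---|
| $\Gamma$ | $4(\sinh1-1)$ | $4-\pi$ | $2e-6/e-\pi$ | $\pi/8$ |

Each satisfies $|\psi|,|\psi'|\le C\omega$, apart from a possible jump at 0.

**Claim 9.** Let $y=y^\varphi$ for either $\varphi$, and let $\psi$ be in the table. Let $\Delta$ be deterministic, with $N^{c_2}\varepsilon\delta\le\Delta\le\delta$ for a constant $c_2>0$. For fixed $\gamma\in(-1,1)$, the count

$$n_\gamma=\#\{i:\Phi(y_i/\Delta,\ \xi_i[\psi]/\delta)\le\gamma\}$$

is of Poisson type with mean $U\Delta\,\nu(\gamma)$. Here $\nu(\gamma)=\mathrm E\max(0,|W|+2\gamma)$, with $W\sim\mathcal N(0,\Gamma)$.

*Proof.* We show that, uniformly over sets $I$ of any fixed size $k$, all vertices of $I$ are counted with probability $(1+o(1))(\rho\Delta\nu(\gamma))^k$. The claim then follows from Chebyshev's inequality and the method of factorial moments.

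*Decoupling.* For $j\notin I$ put $t_j=\varphi(y_j^{(I)})$ and $\psi_j=\psi(g_j^{(I)})$. For $i\in I$ put

$$A_i=\sum_{j\notin I}K_{ij}t_j,\qquad\Xi_i=\delta^{-1}\sum_{j\notin I}K_{ij}\psi_j .$$

Given $G-I$, the pairs $(A_i,\Xi_i)$ are independent. By (4), $\Xi_i\prec1$. Comparing term by term, and using Claim 1(b) at the jump, gives $\xi_i[\psi]-\delta\Xi_i\prec\delta^2+\varepsilon=o_\prec(\delta)$.

The inequality $\Phi(a,x)\le1$ implies $|a|\le|x|+1$. By Claim 3(b), if either $\max_I|y_i|$ or $\max_I|A_i|$ is $O_\prec(\Delta)$, then $y_i-A_i=o_\prec(\Delta)$ on $I$. Since $\Phi$ is Lipschitz and $\nu$ is continuous, it suffices to show that, w.o.p. over $G-I$,

$$\Pr[\Phi(A_i/\Delta,\Xi_i)\le\gamma\mid G-I]=(\nu(\gamma)+o(1))\rho\Delta .\tag{14}$$

We drop the index $i$ from $A_i$ and $\Xi_i$. By Claims 1 and 3, we have $\sum_j(1-t_j+|\psi_j|)\prec U$, and w.o.p. $\sum_j\psi_j^2=(\Gamma+o(1))U$.

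*Removing the lattice.* The scale $\Delta$ may be far below the gap $\varepsilon'$, so we need the $t_j$ to be spread out. Let $[x]$ be the distance from $x$ to $2\pi\mathbb Z$. We claim that w.o.p.

$$\sum_j[\vartheta t_j]^2\ge cU\qquad\text{for all }\pi\le|\vartheta|\le N^{-c_2/2}/\delta .\tag{15}$$

Take $\vartheta>0$. Since $\varphi(1)>3/4$, the interval $[0,\vartheta\varphi(1)]$ contains at least $c\vartheta$ intervals of the form $2\pi m+[1,2]$. Their preimages under $\vartheta\varphi$ are disjoint subintervals of $[0,1]$, each of length at least $1/\vartheta\ge\delta$.

By Claim 1(a) and Proposition 1(b), w.o.p. these preimages contain at least $cU$ of the $g_j^{(I)}$. This holds for all $\vartheta$ in a grid of mesh $1/10$ at once. Claim 3(a) gives $\vartheta t_j=\vartheta\varphi(g_j^{(I)})+o(1)$, and (15) follows.

From now on, fix $G-I$ with all these properties.

*Reweighting.* For $\beta\in\{-1,0,1\}$, let $Q_\beta$ be the law of row $i$ reweighted in proportion to $e^{-A+\beta\Xi}$. The entries remain independent, with atoms bounded below.

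By (1), $\ln\mathrm Ee^{-tK_{ij}}=\ln B+O(v(1-t))$ for $|t|\le1$. So the normalizing constant of $Q_0$ is $(1+o(1))B^N$.

Under $Q_0$, the entry $K_{ij}$ has mean $v(1-t_j)+O(\varepsilon^3)$ and variance $v+O(\varepsilon^3)$. Thus $A$ and $\Xi$ have means and covariance $o(1)$, and variances $(1+o(1))\Lambda$ and $\Gamma+o(1)$. By Lindeberg's theorem, $(A/\sqrt\Lambda,\Xi)$ tends to a pair of independent centered normal variables. By Hoeffding's lemma, the normalizing constants of $Q_{\pm1}$ are $O(B^N)$.

*The local limit.* Fix real numbers $\zeta$ and $R_0$. Under each $Q_\beta$,

$$\big|\mathrm Ee^{\mathrm i\alpha A+\mathrm i\zeta\Xi}\big|\le\exp\Big(-c\sum_j[\varepsilon'(\alpha t_j+\zeta\psi_j/\delta)]^2\Big)\le C_\zeta\exp\Big(-\frac c2\sum_j[\varepsilon'\alpha t_j]^2\Big).$$

For $|\alpha|\le\pi/\varepsilon'$ this is at most $C_\zeta e^{-c\alpha^2\Lambda}$. For $\pi/\varepsilon'\le|\alpha|\le R_0/\Delta$ it is at most $C_\zeta e^{-cU}$, by (15).

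Let $F$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give

$$\frac{\sqrt{2\pi\Lambda}}{\Delta}\,\mathrm E_{Q_0}\big[F(A/\Delta)e^{\mathrm i\zeta\Xi}\big]\to e^{-\Gamma\zeta^2/2}\int F .$$

Take $F(a)=F_0(a)e^{\mathrm i\zeta'a}$, with a fixed positive $F_0$ of this kind, and apply Lévy's continuity theorem as in [Bre68, Chapter 10]. The $Q_0$-law of $(A/\Delta,\Xi)$, multiplied by $\sqrt{2\pi\Lambda}/\Delta$, then converges vaguely to the product of Lebesgue measure and $\mathcal N(0,\Gamma)$. This product gives mass $\nu(\gamma)$ to $\{\Phi\le\gamma\}$, and mass zero to its boundary.

Since $\Delta\to0$, undoing the reweighting gives the version of (14) restricted to any bounded range of $\Xi$.

*The tail.* The same inversion, with $\zeta=0$, gives $Q_{\pm1}[A\in J]\le C\Delta/\sqrt\Lambda$ for every interval $J$ of length $\Delta$. Hence, for $1\le R\le1/\Delta$,

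$$\Pr[\,|A|\le(R+2)\Delta,\ |\Xi|\ge R\,]\le C\rho\Delta Re^{-R}.$$

The factors $Re^{-R}$ are summable over the integers. The event $|\Xi|\ge1/\Delta$ is negligible by Hoeffding's inequality. This proves (14). □

We can now finish the proofs. Suppose that two partitions are given by the signs of

$$y_i/\Delta+o(1)\qquad\text{and}\qquad y_i/\Delta+\xi_i[\psi]/\delta+o(1),\tag{16}$$

uniformly in $i$ and with high probability. Then for each fixed $\gamma\in(0,1)$, their distance lies between $n_{-\gamma}$ and $n_\gamma$ with high probability. Letting $\gamma\to0$ in Claim 9 shows that the distance is of Poisson type with mean $U\Delta\nu(0)=\sqrt{2\Gamma/\pi}\,U\Delta$.

*Proof of Theorem 1.* By Claims 3(a) and 4, $\sigma_{\rm lin}$ takes the signs of $\xi_i[\mathrm{cl}]+o(\delta)$. Using also Claims 6 and 7, both $\sigma_{\rm lex}$ and $\sigma_{\rm MG}$ take the signs of $\xi_i[\tanh]+o(\delta)$.

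By (12) and Claim 8, $\sigma_{\rm ML}$ takes the signs of $\xi_i[\mathrm{sg}]+o(\delta)$ outside a set of $o_\prec(U\delta+1)$ vertices. That set is empty if $U\delta$ is bounded, and has size $o(U\delta)$ if $U\delta\to\infty$. Since $\xi_i[\cdot]$ is linear, (16) applies with $\Delta=\delta$ and the first three functions of the table.

By Claims 1(b) and 8, each of the four partitions differs from $s^0$ in $O_\prec(k_*)$ places. By Claim 1(c), $s^0$ has $(1+o(1))U$ negative entries. This gives the distances to $\sigma^*$. □

*Proof of Theorem 2.* Let $y=y^{\tanh}$. By Claims 4, 6 and 7, the two partitions take the signs of

$$y_i+o_\prec(\delta^3)\qquad\text{and}\qquad y_i+b\,\xi_i[\psi_0]+o_\prec(\delta^3).$$

If $\kappa<1/2$, then $\Delta=b\delta\sim\pi\delta^3$ is allowed in Claim 9. So (16) applies with $\psi=\psi_0$. Since $\Gamma=\pi/8$, the mean is asymptotic to $(\pi/2)U\delta^3$.

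If $\kappa\ge1/2$, take $\Delta=N^{1/10}\varepsilon\delta$. A disagreement at $i$ forces $y_i\prec\delta^3=o_\prec(\Delta)$, so $i$ is counted by $n_{1/2}$. Since $U\Delta\to0$, with high probability there is no disagreement. This is the assertion, because $U\delta^3\to0$. □

*Proof of Theorem 3.* Let $s$ represent $\sigma$, and put $\hat s=\mathrm{sg}(\hat g)$. Each of $s$, $\hat s$ and $s^{\rm ML}$ differs from $s^0$ in $O_\prec(k_*)$ places. The vector $\hat s$ maximizes the linear term in (13), while $s^{\rm ML}$ maximizes $H$. Hence

$$H(s^{\rm ML})-H(s)=2\sum_{i:\,s_i\ne\hat s_i}|\hat g_i|+O_\prec(U\delta^{5/2}+\varepsilon).$$

The sum has $O_\prec(k_*)$ terms, each $O_\prec(\delta)$. So the difference is $O_\prec(U\delta^2+\delta)$, which tends to zero for $\kappa>1/2$.

For $\kappa<1/2$, apply Claim 9 with $\Delta=\delta$ and $\psi=\mathrm{sg}-\varphi$. Here $\varphi=\mathrm{cl}$ for $\sigma_{\rm lin}$, and $\varphi=\tanh$ otherwise. With high probability $n_{-1/2}\ge cU\delta$. Every vertex it counts has $s_i\neq\hat s_i$ and $|\hat g_i|\ge\delta/3$. So the difference is at least $cU\delta^2=N^{1-2\kappa+o(1)}$, which matches the upper bound.

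Finally, by (5) and Claim 1(c), w.o.p.

$$H(s^{\rm ML})-H(\mathbf 1)\ge H(s^0)-H(\mathbf 1)\ge2\,\#\{i:g_i<-1\}-O_\prec(U\delta)\ge U/2 .$$

Since $H(s^{\rm ML})-H(s)=o(U)$, we get $L(\sigma)>L(\sigma^*)$. □

## 4 Concluding Remarks

As the signal decreases, the pseudo belief method loses its guarantees one at a time. It stops finding the planted solution at $\kappa=1$, and the most likely partition at $\kappa=2/3$. It stops attaining almost the maximum likelihood at $\kappa=1/2$. With exact messages, it stops matching every Bayes-optimal decision at $\kappa=2/5$. The last three transitions leave the leading term of the error count unchanged.

Three questions remain open.

First, our proof attributes the discrepancy in Theorem 2 to the echo, which the exclusion rule is designed to remove. We therefore expect ordinary belief propagation to have a smaller threshold, but we have not determined it.

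Second, Claim 4 uses a small seed. If $x_1$ is reset to $+\infty$ in each round, noise may saturate the beliefs before the signal dominates. Our argument does not cover that start.

Third, we treated only edge probabilities bounded away from 0 and 1. In sufficiently sparse graphs, a single edge changes a field by more than $\delta$. Ties in the edge counts should then matter, and the thresholds may depend on the density.
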